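# Generic Convergence of Nonsingular Solutions of the Optimal Control Evolution Equation with Arbitrary Definite Conditions

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The Evolution Partial Differential Equation (EPDE) of Zhang, Yong and Qian is designed to solve Optimal Control Problems (OCPs) from arbitrary, possibly infeasible, guesses. We study whether its solutions have a limit. We assume explicit growth conditions and a free terminal state. The terminal time is fixed, or is kept in a compact interval by a modified equation. For smooth data and a generic terminal cost, every nonsingular solution converges to one feasible stationary point, for all initial states and guesses. Nonsingularity is an asymptotic invertibility condition on the control Hessian of the Hamiltonian, and it requires no convexity. Genericity cannot be replaced by analyticity. For control-affine dynamics, a running cost with positive definite control Hessian, and any $C^r$ data with $r\ge2$, all solutions converge unless the initial state lies in a set of Hausdorff dimension at most $d-2+1/(r-1)$, where $d$ counts the free terminal variables. This bound is attained for every $d\ge2$.**

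## I. INTRODUCTION

Few Optimal Control Problems (OCPs) can be solved in closed form. Direct methods replace the problem by a nonlinear program, and indirect methods solve the boundary-value problem given by the optimality conditions. Both can be sensitive to the initial guess, so a method that may be started anywhere is attractive.

The Variation Evolving Method (VEM) moves the state and the control along an artificial time $\tau$ according to an Evolution Partial Differential Equation (EPDE). Its compact form [1] needs a feasible guess. Zhang, Yong and Qian [2] removed this requirement, and later work extended the equations to constrained problems [3][4]. Theorem 1 of Ref. [2] asserts that feasibility and the optimality conditions are reached from any guess as $\tau\to\infty$. Its argument assumes bounds along the evolution, and it does not show that a limit point exists or is unique.

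The closest convergence theorem that we know is due to Scagliotti [5]. It uses the Łojasiewicz–Simon inequality, and covers feasible evolutions for analytic driftless systems with quadratic control cost, analytic terminal cost and fixed terminal time. Genericity has been used to study the minimizers themselves. Bressan, Mazzola and Nguyen [6] describe conjugate points for generic terminal costs. Daudin and Delarue [7] obtain a local gradient inequality for generic initial data in an entropic mean-field problem.

A nonconvex Hamiltonian brings a further difficulty. At each instant the control may settle on a different stationary branch, so compactness in the uniform norm is lost. For scalar nonlocal equations with this feature, convergence is known under nondegeneracy conditions on the branches [8][9], and Park and Pego [10] showed that it can fail for a cubic nonlinearity.

In this paper the data satisfy the growth conditions of Assumption 1, and the terminal time is fixed or confined to a compact interval. Theorem 1 proves the bounds assumed in Ref. [2] and shows that the residuals vanish. Theorem 2, the main result, proves convergence of all nonsingular solutions for smooth data and a generic terminal cost. One residual set of costs serves all initial states, gains and guesses, and hence infinitely many arrangements of branches at once. Theorem 3 treats Hamiltonians with positive definite control Hessian. It bounds the exceptional initial states without perturbing the data, and gives generic exponential rates.

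We first collect three general lemmas and then analyze the EPDE. The final examples show that the hypotheses of Theorem 2 cannot be omitted and that the dimensions in Theorem 3 are sharp.

## II. PRINCIPLES OF THE ANALYSIS

We write $\mathcal H^a$ for Hausdorff measure, and $C,c$ for positive constants unless stated otherwise. A continuum is a nonempty compact connected set.

**Lemma 1** [11, Theorem 3.4.3]: Let $g$ be a $C^l$ map, $l\ge1$, from an open subset of $\mathbb R^a$ to a Euclidean space. For each integer $0\le b<a$, the image of $\{\operatorname{rank}Dg\le b\}$ has $\mathcal H^{b+(a-b)/l}$ measure zero.

The next lemma is a form of the known convergence principle for normally hyperbolic equilibria; see Hale and Raugel [12]. We prove the form needed here.

**Lemma 2**: Let $F$ be a $C^1$ vector field on a Banach space $X$. Let $w(\tau)$ be a solution with $F(w(\tau))\to0$, let $w^*$ be a limit point, and put $A=DF(w^*)$. Suppose that

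i) $X=\ker A\oplus X_h$, where $\dim\ker A<\infty$, $X_h$ is closed and invariant, and $A|_{X_h}$ has no spectrum on the imaginary axis;

ii) a $C^1$ manifold of equilibria of dimension $\dim\ker A$ passes through $w^*$.

Then $w(\tau)\to w^*$ exponentially.

Proof: Let $\Pi$ project onto $\ker A$ along $X_h$. The manifold is tangent to $\ker A$, so each $w$ near $w^*$ has a nearby equilibrium $\bar w$ with $w-\bar w\in X_h$. Then $F(w)=A(w-\bar w)+o(\|w-\bar w\|)$ as $w\to w^*$. Given $\varepsilon>0$, we thus have $\|\Pi F\|\le\varepsilon\|F\|$ and $\|DF-A\|\le\varepsilon$ on a small ball about $w^*$.

Suppose the solution stays in this ball during $[a,b]$. Its velocity $v$ satisfies $v_\tau=Av+g$ with $\|g\|\le\varepsilon\|v\|$. Apply variation of constants forward from $a$ on the stable part of $X_h$, and backward from $b$ on the unstable part. Integrating, and absorbing the terms with a factor $\varepsilon$, gives

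$$\int_a^b\|v\|\,d\tau\le C(\|v(a)\|+\|v(b)\|).\tag{1}$$

Take $a$ large with $w(a)$ close to $w^*$. Since $v\to0$, Eq. (1) prevents the solution from reaching the boundary of the ball. The remaining length $\ell(a)=\int_a^\infty\|v\|d\tau$ then satisfies $\ell\le-C\ell'$, so it decays exponentially. ■

Let $C_b^\infty$ be the Fréchet space of smooth functions that are bounded together with each derivative. A subset is residual if it contains a countable intersection of open dense sets. Residual sets are dense.

The following lemma is the main new tool. The family $\mathcal K$ may be infinite-dimensional, so we compare its metric entropy, estimated as in Kolmogorov and Tikhomirov [13], with a number of independent random perturbations.

**Lemma 3**: Let $B$ be the closed unit ball of $\mathbb R^d$, let $\mathcal K\subset C^\infty(B,\mathbb R^d\times\mathbb R^d)$ be compact, and let $\varphi_0\in C^\infty(\mathbb R^d)$. For a residual set of $\psi\in C_b^\infty(\mathbb R^d)$, and for every $(Y,P)\in\mathcal K$, no coordinate projection of

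$$Z=\{Y(\theta):\ \theta\in B,\ P(\theta)=\nabla(\varphi_0+\psi)(Y(\theta))\}\tag{2}$$

contains an interval of positive length.

Proof: Fix an index $i$ and a nontrivial compact interval $I$ with rational ends. Call $\psi$ bad if the $i$th projection of $Z$ contains $I$ for some $(Y,P)\in\mathcal K$. The bad set is closed because $\mathcal K$ and $B$ are compact. It remains to show that it has no interior. Any given perturbation can be absorbed into $\varphi_0$. It therefore suffices to find, for each integer $h$, a $\psi$ that is not bad and has arbitrarily small $C^h$ norm.

For small $\varepsilon>0$ put $\alpha=\varepsilon^{h+1}$ and $\eta=\varepsilon^2\alpha^d$. Let $\mathcal J$ be the set of integers $j$ with $I_j=[\varepsilon(j-\frac14),\varepsilon(j+\frac14)]\subset I$, so that $|\mathcal J|\ge c/\varepsilon$. Choose a smooth $\chi$ supported in $(-\frac12,\frac12)$ and equal to one near $[-\frac14,\frac14]$. Choose a smooth compactly supported $\omega$ equal to one near all the sets $Y(B)$. Define

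$$\psi(y)=\omega(y)\sum_{j\in\mathcal J}\chi(y_i/\varepsilon-j)\,a_j^{\mathrm T}y,\tag{3}$$

where the $a_j$ are independent and uniform in the ball of radius $\alpha$. Every outcome has $\|\psi\|_{C^h}\le C\varepsilon$.

The maps $R=P-\nabla\varphi_0\circ Y$ are bounded in every $C^l$ norm. Take their Taylor polynomials of degree less than $l$ on cubes of side $c\eta^{1/l}$, and round the coefficients to multiples of $c\eta$. This gives a finite set $\mathcal N$ of piecewise polynomial maps such that every $R$ is uniformly within $\eta$ of some $\hat R\in\mathcal N$. For a fixed $l>d((h+1)d+2)$,

$$\log|\mathcal N|\le C\eta^{-d/l}\log(1/\eta)=o(1/\varepsilon).\tag{4}$$

Suppose $\psi$ is bad because of $(Y,P)$. Then $Y_i(R^{-1}(a_j))\supset I_j$ for each $j\in\mathcal J$. Hence $R^{-1}(a_j)$ contains at least $\varepsilon/(4\eta)$ points whose $Y_i$ values are at least $2\eta$ apart. Let $\Lambda\ge1$ be a common Lipschitz constant of all $Y$ and $R$. The open balls of radius $\eta/\Lambda$ about these points are disjoint, and each has a fixed fraction of its volume in $B$. Therefore

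$$\operatorname{vol}\{\theta\in B:|\hat R(\theta)-a_j|\le2\eta\}\ge c\,\varepsilon\eta^{d-1}\quad\text{for all }j\in\mathcal J.\tag{5}$$

For fixed $\hat R$ and $j$, Fubini's theorem bounds the expected left side by $\operatorname{vol}(B)(2\eta/\alpha)^d$. By Markov's inequality, the $j$th inequality in Eq. (5) has probability at most $C\eta/(\varepsilon\alpha^d)=C\varepsilon\le\frac12$. By independence, $\psi$ is bad with probability at most $|\mathcal N|2^{-|\mathcal J|}$. This tends to zero by Eq. (4). ■

## III. CONVERGENCE OF THE EVOLUTION PARTIAL DIFFERENTIAL EQUATION

**Problem 1**: Given $t_0<t_-\le t_+$, minimize

$$J=\varphi(x(t_f),t_f)+\int_{t_0}^{t_f}L(x,u,t)\,dt\tag{6}$$

subject to $\dot x=f(x,u,t)$, $x(t_0)=x_0$ and $t_f\in[t_-,t_+]$. Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, and the terminal state is free.

We put $d=n$ for fixed terminal time ($t_-=t_+$), and $d=n+1$ otherwise. The Hamiltonian is $H(x,\lambda,u,t)=L+\lambda^{\mathrm T}f$.

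### *A. Former results*

Along any pair $(x,u)$, feasible or not, let $\dot\lambda=-H_x$ with $\lambda(t_f)=\varphi_x$. Let $\Phi$ be the transition matrix of $f_x$. Integrating the derivative of $\Phi^{\mathrm T}(t',t)\varphi_x(x(t'),t')$ in $t'$ shows that $p_f$ and $\bar p_u$ of Ref. [2] equal $\lambda$ and $H_u$. The EPDE of Ref. [2] thus says that $u_\tau=-KH_u$, while the errors $\dot x-f$ and $x(t_0)-x_0$ obey stable linear equations. The terminal time obeys

$$\frac{dt_f}{d\tau}=-k\,(L+\varphi_t+\varphi_x^{\mathrm T}\dot x)\big|_{t_f}.\tag{7}$$

With Eq. (7), the theorem of Ref. [2] fails as stated. Take $f=u$, $L=u^2/2$, $\varphi=\sin t$ and $t_0=x_0=0$. An optimum exists at $t_f=3\pi/2$. From the guess $x=u=0$, $t_f=1$, however, $dt_f/d\tau=-k\cos t_f$, and the horizon collapses in finite time. This is why Problem 1 confines $t_f$ to an interval, which may be arbitrarily large.

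### *B. Modification of the terminal time equation*

Fix a smooth nondecreasing $\rho$ with $\rho(0)=0$ and $\rho(1)=1$, for instance $\rho(s)=s$. For $s\in[0,1]$ put

$$t=t_0+(t_--t_0)s+(t_f-t_-)\rho(s),\qquad t_f=T(\sigma)=\frac{t_++t_-}2+\frac{t_+-t_-}2\sin\sigma.\tag{8}$$

Then $\nu=dt/ds\ge t_--t_0$. From now on all variables are functions of $s$, and

$$x'=\nu f+e,\qquad\lambda'=-\nu H_x,\qquad\lambda(1)=\varphi_x(x(1),t_f),\tag{9}$$

where $e$ is the dynamics error. Integration by parts gives

$$\delta J=\int_0^1(\nu H_u^{\mathrm T}\delta u+\lambda^{\mathrm T}\delta e)\,ds+\lambda(0)^{\mathrm T}\delta x(0)+G\,\delta t_f,\qquad G=\varphi_t+\int_0^1(\rho'H+\rho\nu H_t)\,ds.\tag{10}$$

With symmetric positive definite gains $K,K_0,K_f$ and $k>0$, the evolution equations are

$$u_\tau=-KH_u,\qquad\sigma_\tau=-kT'(\sigma)G,\qquad x(0)_\tau=-K_0(x(0)-x_0),\qquad e_\tau=-K_fe.\tag{11}$$

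For fixed terminal time we omit $\sigma$, $G$ and all terminal time components below. Then Eq. (11) is exactly the EPDE of Ref. [2].

A *guess* is any $x\in C^1$, $u\in C^0$ and $\sigma\in(-\frac\pi2,\frac\pi2)$. This interval is invariant, since $T'$ vanishes at its ends.

A *stationary point* is a feasible triple $(x,u,t_f)$, with $u$ measurable, such that $H_u=0$ almost everywhere and, for free terminal time,

$$G=0\ \text{ if }t_-<t_f<t_+,\qquad G\ge0\ \text{ if }t_f=t_-,\qquad G\le0\ \text{ if }t_f=t_+.\tag{12}$$

If its control is $C^1$, as in Ref. [2], then $dH/ds=\nu H_t$ and $G=\varphi_t+H|_{s=1}$. In that case $G=0$ is the usual transversality condition. For discontinuous controls we use the integral form.

### *C. Bounds and decay of the residuals*

**Assumption 1**: The functions $f,L,\varphi$ are $C^r$ with $2\le r\le\infty$. For $t\in[t_0,t_+]$, $f_x$ is bounded, $L$ and $\varphi$ are bounded below, and

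$$|f|+|L_x|\le C(1+|x|+|L|),\qquad|\varphi_x|\le C(1+|x|+|\varphi|).\tag{13}$$

In addition, one of the following holds:

a) for each $R$ there is $R'$ such that $u^{\mathrm T}H_u>0$ when $|x|,|\lambda|\le R$, $|u|\ge R'$ and $t\in[t_0,t_+]$;

b) $f$ and $L$ have a common period in each component of $u$.

The variables $w=(u,\sigma,x(0),e)$ determine $x$ and $\lambda$ through Eq. (9). So Eq. (11) is an autonomous equation $w_\tau=F(w)$ on $X=C^0\times\mathbb R\times\mathbb R^n\times C^0$. By the smooth dependence of differential equations on their inputs, $J$ is $C^r$ and $F$ is $C^{r-1}$.

**Theorem 1**: Under Assumption 1, every guess generates a unique solution for all $\tau\ge0$. The functions $x,x',\lambda$, and in case a) also $u$, stay uniformly bounded. The errors $e$ and $x(0)-x_0$ decay exponentially, and

$$H_u\to0\ \text{ a.e. and in }L^2,\qquad T'(\sigma)G\to0,\qquad\|x_\tau\|_\infty+\|\lambda_\tau\|_\infty\to0.\tag{14}$$

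If $(x,\lambda,t_f)$ converges uniformly and $u$ converges almost everywhere, the limit is a stationary point.

Proof: A unique local solution exists because $F$ is $C^1$. The two errors are $O(e^{-\beta\tau})$ for some $\beta>0$. After adding a constant to $J$, we have $1+|\varphi|+\int|L|ds\le CJ$. Gronwall's inequality and Eq. (13) give first $\|x\|_\infty\le CJ$ and then $\|\lambda\|_\infty\le CJ$. By Eq. (10),

$$J_\tau\le-D+Ce^{-\beta\tau}J,\qquad D=\int_0^1\nu H_u^{\mathrm T}KH_u\,ds+k(T'G)^2.\tag{15}$$

Hence $J,x,\lambda$ are bounded and $D$ is integrable. In case a), $u^{\mathrm T}K^{-1}u$ decreases wherever $|u|\ge R'$, so $u$ is bounded. In both cases the data and their derivatives up to order two are bounded along the solution. Thus $x'$ and $F(w)$ are bounded, and the solution is global.

Differentiating Eq. (9) in $\tau$ gives linear equations with bounded coefficients, so

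$$\|x_\tau\|_\infty+\|\lambda_\tau\|_\infty\le C(\|u_\tau\|_{L^2}+|\sigma_\tau|+e^{-\beta\tau}).\tag{16}$$

It follows that $T'G$ and $H_u(s,\cdot)$ are Lipschitz in $\tau$. They are square integrable, the latter for almost every $s$, so they tend to zero. Dominated convergence and Eq. (16) complete Eq. (14).

If the solution converges, dominated convergence gives feasibility, $H_u=0$ and $T'G=0$ in the limit. If $t_f\to t_-$ and $\lim G<0$, then eventually $\sigma_\tau>0$, which is impossible. The case of $t_+$ is symmetric. ■

### *D. Convergence without convexity*

**Definition 1**: A solution is *nonsingular* if there are $c>0$ and times $a_j\to\infty$ such that

$$\operatorname{meas}\{s\in[0,1]:|\det H_{uu}(s,a_j)|<c\}\to0.\tag{17}$$

No sign is imposed on $H_{uu}$, and the condition concerns only one sequence of times. By Theorem 1 it holds if $|H_u|+|\det H_{uu}|$ is bounded away from zero along the solution. Three cases can be checked directly.

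i) If $f$ is affine in $u$ and $L_{uu}>0$, every solution is nonsingular.

ii) Let $m=1$, let $f$ be affine in $u$, and let $L=L_0(x,t)+M(1-u^2)^2$, a penalty for two-valued controls. If $f_u,(L_0)_x,\varphi_x$ are bounded, then $\lambda$ is bounded independently of $M$ and of the guess. For large $M$ every solution is nonsingular.

iii) For planar steering, $f=g(x,t)+(\cos u,\sin u)^{\mathrm T}$ and $L=1$, we have $H_u^2+H_{uu}^2=|\lambda|^2\ge c|\lambda(1)|^2$. A solution is nonsingular unless $\varphi_x(x(1),t_f)\to0$.

**Theorem 2**: Let $f,L,\varphi_0$ satisfy Assumption 1 with $r=\infty$. There is a residual set of $\psi\in C_b^\infty(\mathbb R^d)$ such that the following holds for $\varphi=\varphi_0+\psi$. For every $x_0$, all gains and every guess whose solution is nonsingular, that solution converges to a single stationary point. The variables $(x,\lambda,t_f)$ converge uniformly, and $u$ converges almost everywhere.

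Proof: Every such $\varphi$ satisfies Assumption 1. As in the scalar arguments of Refs. [8][9], we freeze the branch occupied by the control. We show that the resulting shooting maps lie in countably many compact families that do not depend on $\varphi$. Write $z=(x,\lambda,t_f)$, with norm $\|x\|_\infty+\|\lambda\|_\infty+|t_f|$, and write $q=(x(1),t_f)$.

*Step 1: uniform branches.* Fix an integer $N$. Consider points $(\bar x,\bar\lambda,\bar u,\bar t)$ with

$$|\bar x|,|\bar\lambda|\le N,\qquad\bar t\in[t_0,t_+],\qquad|\det H_{uu}|\ge1/N,\qquad|H_u|\le\delta_0,\tag{18}$$

and with $|\bar u|\le N$ in case a). They form a compact set, modulo the periods in case b). The implicit function theorem gives positive $\delta_0,\delta_1,\delta_2,C_0$, with $C_0\delta_0<\delta_2/2$, having the following property. On the closed $\delta_1$-ball about $(\bar x,\bar\lambda,\bar t)$, the equation $H_u=0$ has a smooth solution $U(x,\lambda,t)$ with

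$$|U-\bar u|\le\delta_2/2,\qquad|u-U|\le C_0|H_u(x,\lambda,u,t)|\quad\text{for }|u-\bar u|\le\delta_2.\tag{19}$$

The branch depends continuously on the base point, and its derivatives of each order are uniformly bounded. None of these constants involves $\varphi$.

*Step 2: freezing.* Take a nonsingular solution. Choose $N$ above its bounds in Theorem 1 and above $1/c$ in Eq. (17). Let $S_j$ be the set of $s$ for which

$$|\det H_{uu}(s,a_j)|\ge1/N,\qquad\sup_{\tau\ge a_j}|H_u(s,\tau)|\le\delta_0,\qquad\lim_{\tau\to\infty}H_u(s,\tau)=0.$$

By Eqs. (14) and (17), $\operatorname{meas}S_j\to1$. For $s\in S_j$, let $U_j(\cdot\,;s)$ be the branch based at the values of the solution at $(s,a_j)$. For other $s$, let it be the constant $u(s,a_j)$.

For $0<\delta\le\delta_1$, let $b_j\le\infty$ be the first time after $a_j$ at which $\|z(\tau)-z(a_j)\|=\delta$. Since $C_0\delta_0<\delta_2/2$, Eq. (19) and continuity prevent $|u(s,\tau)-u(s,a_j)|$ from reaching $\delta_2$ when $s\in S_j$ and $\tau\le b_j$. Therefore

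$$|u-U_j(x,\lambda,t;s)|\le C_0|H_u|\qquad(s\in S_j,\ a_j\le\tau\le b_j).\tag{20}$$

Below, $o(1)$ refers to $j\to\infty$, uniformly on these time intervals. By Eq. (20) and Theorem 1, $z(\tau)$ satisfies the frozen system

$$x'=\nu f(x,U_j,t),\qquad\lambda'=-\nu H_x(x,\lambda,U_j,t)\tag{21}$$

up to an error $o(1)$ in $L^1(0,1)$.

*Step 3: shooting maps.* In the $\delta_1$-tube about $z(a_j)$, the right side of Eq. (21) is measurable in $s$ and smooth in $(x,\lambda,t_f)$, with uniform bounds of each order. For $\theta\in B$, solve it with

$$x(0)=x_0,\qquad(\lambda(0),t_f)=(\lambda(0,a_j),t_f(a_j))+\delta_3\theta.$$

By Gronwall's inequality there is $\delta_3=\delta_3(N)>0$ such that these solutions stay in the tube for large $j$. Along them define

$$Y_j(\theta)=(x(1),t_f),\qquad P_j(\theta)=\Big(\lambda(1),\ -\int_0^1(\rho'H+\rho\nu H_t)\,ds\Big).\tag{22}$$

Differentiating Eq. (21) in $\theta$ gives bounds $\|(Y_j,P_j)\|_{C^l}\le M_{N,l}$ that are independent of $\varphi$, $x_0$, the gains and the guess. The maps obeying all these bounds form a compact set $\mathcal K_N$ in $C^\infty$. For free terminal time, the same construction with $t_f$ held at $t_\pm$, used when $t_f(a_j)\to t_\pm$, gives compact families $\mathcal K_N^\pm$ in dimension $n$.

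We choose $\psi$ so that Lemma 3 holds for every $\mathcal K_N$, and so that it holds for $\psi(\cdot,t_\pm)$, $\varphi_0(\cdot,t_\pm)$ and every $\mathcal K_N^\pm$. Restriction to $t=t_\pm$ is a continuous open map between the spaces $C_b^\infty$. These $\psi$ therefore form a residual set.

*Step 4: no late exit.* Let $\delta\le\min(\delta_1,\delta_3)$. For $a_j\le\tau\le b_j$, let $\theta(\tau)\in B$ correspond to $(\lambda(0,\tau),t_f(\tau))$. Gronwall's inequality from $s=0$ gives

$$Y_j(\theta(\tau))=q(\tau)+o(1),\qquad P_j(\theta(\tau))=\nabla\varphi(q(\tau))-(0,G(\tau))+o(1).\tag{23}$$

Gronwall's inequality from $s=1$, where $\lambda=\varphi_x(q)$, gives

$$\|z(\tau)-z(a_j)\|\le C|q(\tau)-q(a_j)|+o(1).\tag{24}$$

Suppose that $b_j<\infty$ for infinitely many $j$. Along a subsequence, $(Y_j,P_j)\to(Y,P)\in\mathcal K_N$, and the curves $q([a_j,b_j])$ converge in the Hausdorff metric to a continuum $\Gamma$. By Eq. (24), $\Gamma$ has more than one point.

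For fixed terminal time, Eq. (23) places $\Gamma$ in the set $Z$ of Eq. (2). Some coordinate projection of $\Gamma$ is a nontrivial interval, which contradicts Lemma 3.

For free terminal time, $T'G\to0$, so all points of $\Gamma$ with $t_-<t_f<t_+$ lie in $Z$. This gives the same contradiction if $t_f$ is nonconstant on $\Gamma$ or has a constant interior value. Otherwise $t_f=t_\pm+o(1)$ throughout $[a_j,b_j]$. Then the first $n$ components of both relations in Eq. (23) hold for the maps with $t_f$ held at $t_\pm$. Passing to a limit in $\mathcal K_N^\pm$ again contradicts Lemma 3.

Thus, for every small $\delta$, we have $b_j=\infty$ for all large $j$. So $z(\tau)$ is Cauchy and converges. By Eq. (20), $u(s,\tau)$ converges on $S_j$ for all large $j$, and hence almost everywhere. Theorem 1 shows that the limit is stationary. ■

### *E. Exceptional initial states in the convex case*

**Assumption 2**: Case a) of Assumption 1 holds, $f$ is affine in $u$, and $L_{uu}>0$.

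The problem may still be nonconvex in $x$. Both examples of Ref. [2] satisfy Assumptions 1 and 2, once an interval is chosen for the free terminal time.

Now $H_u=0$ has a unique solution $U(x,\lambda,t)$, of class $C^{r-1}$. For $p=(y,\sigma)\in\mathbb R^d$, solve Eq. (9) backward from $x(1)=y$ with $u=U$ and $e=0$. On the open set where this solution reaches $s=0$, it defines $C^{r-1}$ maps

$$W(p)=(u,\sigma,x(0),0)\in X,\qquad\Psi(p)=x(0).\tag{25}$$

They do not depend on $x_0$ or on the gains. Every equilibrium equals $W(p)$ with $p=(x(1),\sigma)$ and $\Psi(p)=x_0$. This is the classical backward shooting map, also used in Ref. [6].

**Lemma 4**: Under Assumptions 1 and 2, every solution is precompact in $X$, and $F(w(\tau))\to0$. At each equilibrium $W(p)$, the operator $A=DF$ satisfies condition i) of Lemma 2, and

$$\ker A\subset DW(p)\,\ker D\Psi(p).\tag{26}$$

Proof: By Theorem 1, $g=H_u$ satisfies $g_\tau=-H_{uu}Kg+o(1)$ uniformly in $s$. Since $H_{uu}\ge cI$ on bounded sets, $(g^{\mathrm T}Kg)_\tau\le-c\,g^{\mathrm T}Kg+o(1)$. So $H_u$ and $u-U(x,\lambda,t)$ tend to zero uniformly, and $F\to0$. Precompactness follows because $x$ and $\lambda$ are bounded in $C^1$.

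The map $\delta w\mapsto(\delta x,\delta\lambda)$ is bounded into $C^1$, and hence compact into $C^0$. Thus $A$ is a compact perturbation of

$$\delta w\mapsto(-KH_{uu}\delta u,\ -\delta\sigma,\ -\delta x(0),\ -K_f\delta e),$$

whose spectrum is a compact subset of $(-\infty,0)$. By the analytic Fredholm theorem, the spectrum of $A$ outside this subset consists of isolated eigenvalues of finite algebraic multiplicity.

An eigenvector with $(\delta x(0),\delta e)\ne0$ has a negative eigenvalue. On the invariant subspace $X_0$ where these components vanish, use the inner product with quadratic form $\int\nu\,\delta u^{\mathrm T}K^{-1}\delta u\,ds+\delta\sigma^2/k$. Differentiating Eq. (10) at the equilibrium gives $\langle Aa,b\rangle=-D^2J[a,b]$ on $X_0$. So all eigenvalues are real. If $A^2a=0$, then $a\in X_0$ and $\langle Aa,Aa\rangle=0$. Zero is therefore semisimple if it is an eigenvalue, and the spectral projection gives condition i).

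Finally, a kernel vector has $\delta x(0)=0$, $\delta e=0$ and $\delta u=DU(\delta x,\delta\lambda,\delta t)$. It solves the linearization of the backward problem defining $W$. By uniqueness it equals $DW(p)\delta p$ with $\delta p=(\delta x(1),\delta\sigma)$, and $D\Psi(p)\delta p=\delta x(0)=0$. ■

**Theorem 3**: Let Assumptions 1 and 2 hold with $2\le r<\infty$. The following exceptional sets are independent of the gains and the guess.

i) For $x_0$ outside a set $E$, every solution converges in $X$ to a stationary point. The set $E$ is empty if $d=1$, and otherwise

$$\mathcal H^{\,d-2+1/(r-1)}(E)=0.\tag{27}$$

ii) For fixed terminal time and $x_0$ outside an $\mathcal H^{n-1+1/(r-1)}$-null set, every solution converges exponentially. For such $x_0$ and an open dense set of guesses, the limit is a strict local minimizer in the uniform norm. For free terminal time, with $\varphi$ replaced by $\varphi+\mu t$, both conclusions hold for almost every $(x_0,\mu)$.

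Proof: i) Suppose a solution does not converge. By Lemma 4, its limit set $\Omega$ is a continuum of equilibria with more than one point. Following the idea of Ref. [12], we show that $\dim\ker A\ge2$ throughout $\Omega$.

A trivial kernel is excluded by Lemma 2. Suppose the kernel at $w^0\in\Omega$ is a line, with spectral projection $\Pi$. Near $w^0$, the equation $(I-\Pi)F=0$ defines a $C^1$ curve that contains all nearby equilibria. Along this curve, $\ker(I-\Pi)DF$ is a line. A nontrivial continuum has a nontrivial subcontinuum in every neighborhood of each of its points, so $\Omega$ contains an arc of the curve. At an interior point of the arc, $\ker DF$ is exactly the tangent line. Lemma 2 then gives convergence, a contradiction.

By Eq. (26), $d\ge2$ and $\operatorname{rank}D\Psi\le d-2$ on $\Omega$. The parameters $p$ of the points of $\Omega$ form a nontrivial continuum, which meets a hyperplane $p_i=b$ with $b$ rational. Therefore $x_0$ belongs to

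$$E=\bigcup_{i=1}^d\ \bigcup_{b\in\mathbb Q}\Psi\big(\{p:\ p_i=b,\ \operatorname{rank}D\Psi(p)\le d-2\}\big).\tag{28}$$

Lemma 1, applied on each hyperplane, proves Eq. (27).

ii) For fixed terminal time, exclude the critical values of $\Psi$. They have the stated measure zero by Lemma 1. By Eq. (26), every equilibrium then has a trivial kernel.

For free terminal time, put $h=G\circ W$ at $\mu=0$. Adding $\mu t$ leaves $W$ unchanged and replaces $h$ by $h+\mu$. A nonzero kernel vector gives $\delta p\ne0$ with

$$D\Psi\,\delta p=0,\qquad T''(h+\mu)\,\delta\sigma+T'Dh\,\delta p=0.$$

If $T'\ne0$, then $(x_0,-\mu)$ is a critical value of $(\Psi,h)$. If $T'=0$, then $\sigma=\pm\pi/2$, and either $h=-\mu$ or $\delta\sigma=0$. In the first case $(x_0,-\mu)$ lies in the image of a hyperplane under $(\Psi,h)$. In the second, $x_0$ is a critical value of $\Psi(\cdot,\pm\pi/2)$. Each case occurs only on a null set of $(x_0,\mu)$.

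Outside the excluded sets, Lemma 2 gives exponential convergence. The possible limits are hyperbolic, hence isolated and countable. If one has a positive eigenvalue, its local stable manifold is nowhere dense. The time-$j$ maps of the flow are local diffeomorphisms, so its whole basin is meager. By Baire's theorem, the open basins of the remaining equilibria have dense union. Each of these equilibria attracts a neighborhood, and $J$ decreases strictly along nonconstant feasible solutions. Each is therefore a strict local minimizer. ■

## IV. ILLUSTRATIVE EXAMPLES

The first example shows that the generic cost in Theorem 2 cannot be replaced by analytic data or by a generic initial state. The mechanism, a delayed escape from an unstable branch, is inspired by Ref. [10].

**Example 1**: Take $n=m=1$, $t_0=0$, $[t_-,t_+]=[3,4]$, $\rho(s)=s$, $K=1$ and the polynomial data

$$f=u,\qquad\varphi=0,\qquad L=(5-t)Q(u),\qquad Q(u)=\tfrac14(1-u^2)^2.$$

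Assumption 1 holds and $\lambda=0$. The zeros $0,\pm1$ of $H_u$ are nondegenerate, so every solution is nonsingular. We construct a smooth guess for which $t_f$ has no limit, whatever $x_0$ is.

With $\omega=\operatorname{artanh}(\sin\sigma)$, the equations are

$$u_\tau=(5-st_f)u(1-u^2),\qquad\omega_\tau=-\tfrac k2G,\qquad G=\int_0^1(5-2st_f)Q(u)\,ds.\tag{29}$$

The weight $5-2st_f$ is at least $1$ on $[0,\frac12]$ and at most $-\frac12$ on $[\frac{11}{12},1]$. For $0<u<1$, the quantity $\zeta=(1-u^2)/u^2$ satisfies $-10\zeta\le\zeta_\tau\le-2\zeta$, and $Q=\frac14(\zeta/(1+\zeta))^2$.

Put $s_j=2^{-j^2}$ and $\tau_j=2^{j^3}$. Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,1]$ and one on $[2,\infty)$. Take the smooth guess

$$\tilde u(s)=v_0(s)v_1(1-s),\qquad v_i(s)=\sum_{j\ge1,\ j\equiv i\ (\mathrm{mod}\ 2)}e^{-\tau_j}\chi(s/s_{j+2}).$$

For large even $j$, we have $\tilde u\le2e^{-\tau_j}$ on $[0,s_j]$ and $\tilde u\ge ce^{-\tau_{j-1}}$ on $[\frac12,1-2s_{j+1}]$. For large odd $j$, the same bounds hold on $[1-s_j,1]$ and $[2s_{j+1},\frac{11}{12}]$, respectively.

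During $2\tau_{j-1}\le\tau\le\tau_j/10$, it follows that $Q\ge1/16$ on the short interval and $Q\le Ce^{-4\tau_{j-1}}$ on the long one. Hence

$$(-1)^jG\ge s_j/32-Cs_{j+1}-Ce^{-4\tau_{j-1}}\ge s_j/64.$$

Since $G$ is bounded, $(-1)^j\omega(\tau_j/10)\le C\tau_{j-1}-cs_j\tau_j\to-\infty$. Both $3$ and $4$ are therefore limit points of $t_f$.

The second example shows that the dimensions in Theorem 3 are attained. It uses a Cantor set of critical points, as in the classical examples for Sard's theorem.

**Example 2**: Fix $2\le r<\infty$. Let $\mathcal C,\mathcal C'\subset[0,1]$ be the symmetric Cantor sets whose $2^j$ intervals of level $j$ have lengths

$$\frac{2^{-j}}{j+1}\qquad\text{and}\qquad D_j=\Big(\frac{2^{-j}}{(j+1)^3}\Big)^{r-1},$$

respectively. The gaps of $\mathcal C$ created at level $j$ have length $\ell_j=2^{1-j}/(j(j+1))$, and $D_{j-1}/\ell_j^{r-1}\to0$. Moreover $\log(1/D_j)/(j\log2)\to r-1$. By the mass distribution principle, every subset of $\mathcal C'$ of full natural measure has dimension $1/(r-1)$.

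Let $\gamma:\mathcal C\to\mathcal C'$ match points with the same binary address. Extend it across each gap by a rescaled copy of one smooth, strictly increasing step that is flat at both ends. Extend it by constants outside $[0,1]$. Since $\mathcal C'$ has Lebesgue measure zero, $\gamma$ is the sum of these steps. Their derivatives have disjoint supports and $C^{r-2}$ norms tending to zero. So $\gamma\in C^{r-1}$, and $\gamma'=0$ on $\mathcal C$.

Choose a smooth $b\ge0$, positive exactly on $(0,1)$, with $b'(b_0)=-1$ at some point $b_0$. Summing over the gaps $I=(\alpha_I,\alpha_I+\ell_j)$ of all levels $j$, define

$$V(\xi,\eta)=\int_0^\eta\gamma+\sum_I4\ell_jD_{j-1}\,b\Big(\frac{\eta-\alpha_I}{\ell_j}\Big)\big(\xi-(-1)^j\big)^2.\tag{30}$$

The same norm estimate shows that $V\in C^r$.

Let $\eta_*\in\mathcal C$ lie in the left subinterval at infinitely many even levels and infinitely many odd levels. The corresponding values $a=\gamma(\eta_*)$ have full natural measure in $\mathcal C'$. For a smooth $\kappa>0$ on $[-1,1]$, consider

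$$\xi_\tau=-\kappa(\xi)V_\xi,\qquad\eta_\tau=a-V_\eta.\tag{31}$$

The box $[-1,1]\times[\eta_*,1]$ is forward invariant. Its equilibria are exactly the points with $\eta=\eta_*$. Indeed, inside a gap, $V_\xi=0$ forces $\xi=(-1)^j$, and then $V_\eta=\gamma(\eta)\ne a$. On $\mathcal C$ we have $\nabla V=(0,\gamma(\eta))$. Since $V-a\eta$ is a strict Lyapunov function, a solution in the box with $\eta(0)>\eta_*$ has $\eta\to\eta_*$, and it never reaches $\eta_*$.

Take a large level $j$ at which $\eta_*$ lies in the left subinterval, and let $I$ be the gap created next to that subinterval. When $\eta$ first reaches $\alpha_I+\ell_jb_0$,

$$0\ge\eta_\tau\ge-D_{j-1}+4D_{j-1}\big(\xi-(-1)^j\big)^2.$$

So $|\xi-(-1)^j|\le\frac12$ at arbitrarily late times for both parities of $j$, and $\xi$ has no limit.

We now realize Eq. (31) by OCPs that satisfy Assumptions 1 and 2. Take $m=n$, $t_0=0$, $L=|u|^2/2$ and unit gains, and write $y=x(1)$. The terminal costs below are cut off outside a neighborhood of $[-1,1]\times[0,1]$ in the two arguments of $V$.

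*Fixed terminal time, $n\ge2$.* Take $t_f=1$, $f=u$ and $\varphi=V(y_1,y_2)-(y_1^2+y_2^2)/2$. For every guess, feasible or not, Eq. (11) gives

$$y_\tau=x_0-y-\varphi_x.\tag{32}$$

If the first two components of $x_0$ are $(0,a)$, then $(y_1,y_2)$ obeys Eq. (31) with $\kappa=1$. Convergence fails for a set of initial states of dimension $n-2+1/(r-1)$.

*Free terminal time, $n\ge1$.* Take $[t_-,t_+]=[1,5]$ and $\rho=0$ on $[0,\frac12]$. Let $f=\beta(t)u$, where $\beta$ is smooth, supported in $(0,\frac12)$, and $\int\beta^2=1$. Let $\varphi=V(t-3,y_1)-y_1^2/2$. A control that vanishes on $[\frac12,1]$ continues to do so. Then $G=\varphi_t$, and Eq. (32) still holds. If the first component of $x_0$ is $a$, the pair $(t_f-3,y_1)$ obeys Eq. (31) with $\kappa=4-\xi^2$. Convergence fails for a set of initial states of dimension $n-1+1/(r-1)$.

Thus the exponent in Eq. (27) is optimal in both cases. For part ii) of Theorem 3, take $t_f=1$, $f=u$ and $\varphi=\int_0^{y_1}\gamma-y_1^2/2$ for $y_1$ near $[0,1]$. Then $(y_1)_\tau=a-\gamma(y_1)$ with $\gamma'(\eta_*)=0$. Exponential convergence fails for a set of initial states of dimension $n-1+1/(r-1)$.

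Finally, the choice $D_j=2^{-j(j+1)}$ makes $V$ smooth. Take fixed terminal time, $m=2$, $K=I$ and $f=0$. Let $L=V(u)-au_2$ near the box and $L=|u|^2$ for large $|u|$. A constant control guess then obeys Eq. (31) for every terminal cost. So nonsingularity cannot be omitted from Theorem 2.

## V. CONCLUSION

Under explicit growth conditions, and with the terminal time fixed or confined by the modified equation, the EPDE exists globally and its residuals vanish from every guess. For smooth data and a generic terminal cost, every nonsingular solution has a single limit, even when the Hamiltonian is nonconvex. Under Assumption 2, the initial states that allow nonconvergence have a sharp dimension bound.

The limits are stationary points and need not be global minimizers. Theorem 2 gives no rate, and it does not cover solutions that remain singular, such as those whose limiting control follows a branch up to a fold.
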